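# Adaptive Scheduling of Two Threads Can Make Data Sketches Exponentially Larger

Claude

*Autonomous unpublished manuscript*

## Abstract

A concurrent data sketch ingests several streams in an order chosen by a scheduler, and answers queries along the way. Known generic constructions with error guarantees require a mergeable sketch or a schedule that is independent of the coin flips. We show that some such requirement is necessary. We give two promise problems whose answers do not depend on the arrival order, and which have logarithmic-size sketches for every fixed order. With two threads, every implementation of either problem needs polynomial space, whatever synchronisation it uses. This holds although both streams are fixed in advance and the scheduler, which knows them, observes only the responses to queries.

The first problem is to find a three-edge path in a sparse graph, part of which is periodically replaced. Its space complexity rises from $O(\log n)$ bits to $n^{1/3}$ up to logarithmic factors, and we prove both the lower and the upper bound. The second is to estimate an average within a constant additive error. Earlier separations between oblivious and adaptive streaming let the adversary choose the data. Ours lets it choose only which of two threads moves next.

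## 1 Introduction

A data sketch is a small randomised summary of a stream. Its guarantee usually takes the following form: for every input and every arrival order, the answer is accurate with high probability. When several threads feed one sketch, the order is determined by the scheduler. If queries are served during ingestion, their responses may influence the schedule, for instance through load balancing. The order then depends on the sketch's coins, and the sequential guarantee no longer applies.

Rinberg et al. [13] gave a generic algorithm that parallelises *mergeable* sketches [1]. They proved it strongly linearisable [6] with respect to a relaxed specification, and bounded its error separately for two sketches. For the order-sensitive Quantiles sketch, they considered only an adversary that is ignorant of the coins. Rinberg and Keidar [12] then asked whether sequential error analyses can be reused in the concurrent setting as black boxes. They showed that this is possible when the schedule is fixed independently of the coins.

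We ask whether every sketch can be made concurrent, at a moderate cost in space, when the schedule is adaptive. There is good reason to expect so. The quantity a sketch estimates is order agnostic. If two threads hold fixed streams of length $m$, the correct answer therefore depends only on how far each has advanced. This leaves $(m+1)^2$ possibilities, which invites a union bound. Ben-Eliezer, Onak and Silwal [4] study adversaries that interleave fixed streams, and carry out this argument for algorithms whose *memory contents* are order invariant.

We show that order invariance of the *problem* is not enough. Table 1 summarises the results. Both problems are promise problems, defined in Section 3.

| Problem | Any fixed order | Two threads, scheduler sees responses |
|---|---|---|
| Path, on $5n$ vertices | $O(\log n)$ | $\Omega(n^{1/3}\log^{1/3}n)$ and $O(n^{1/3}\log^{4/3}n)$ |
| Mean, with parameter $s$ | $O(\log s)$ | more than $s$ |

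*Table 1: Space in bits, for polynomially long streams. The Path row is for success probability $2/3$ per query, and the Mean row is for expected error $1/5$.*

The lower bounds apply to all implementations, including lock-based ones, because our schedules never overlap two operations. In particular, a lock around the sequential sketch is strongly linearisable with no relaxation, and it still loses the sketch's accuracy. For Path we prove two refinements. A scheduler that lets each update overtake at most $r$ others, as in the $r$-relaxation of [13], already forces $\Omega(\sqrt{r\log n})$ bits for $\log^2 n\le r\le (n^2/\log n)^{1/3}$. And if the scheduler can inspect the sketch, a single query on an ordinary insertion-only graph stream suffices.

The attack rests on a simple observation. Consider a path $a,x,c,y,a'$ whose two outer edges arrive first. A sketch that remembers $ax$ can extend it to a three-edge path if $xc$ arrives before $cy$. A sketch that remembers $ya'$ can do so in the opposite order. Any fixed order favours one of the two, so a small random sample succeeds. However, each answer discloses a remembered edge. From then on, the scheduler delivers the corresponding inner edges in the wrong order, and far apart. The sketch must keep producing new remembered edges until it runs out.

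Adaptive adversaries have been studied extensively for sequential streams [2, 3]. The closest result is that of Kaplan et al. [10], who separate adaptive from oblivious streaming exponentially. Their adversary chooses the contents of the updates, and their problem depends on the order. Our bound for Mean borrows their combination of bounded-storage encryption [11], fingerprinting codes [14, 15] and a union bound over memory states. Our sketch for Path uses the sample-and-extend idea from triangle counting [7], which is known to beat linear sketches exponentially [8, 9].

**Main contribution.** We show that a scheduler can revoke a sketch's samples by ordering alone, without changing the data or the correct answers. This rules out any generic transformation of sequential sketches into concurrent ones that has polynomial space overhead and tolerates adaptive scheduling. To our knowledge, it is the first separation of adaptive from oblivious streaming for order-agnostic problems in which only the interleaving is adaptive. Mergeable sketches avoid the blow-up, so mergeability protects accuracy as well as throughput.

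Section 2 defines the model, and Section 3 presents the two problems and their sequential sketches. Section 4 describes the scheduling rule used in both attacks. Sections 5 and 6 prove the bounds for Path and Mean. Section 7 treats mergeable sketches, and Section 8 concludes.

## 2 Model

A *problem* specifies the acceptable answers for each multiset of updates, so it is order agnostic by definition. Each update thread has a stream, fixed before any coins are flipped. A thread sees an update only when it performs it. The *scheduler* repeatedly either lets a thread perform its next update or invokes a query.

In our lower bounds, each operation completes before the next begins. Background threads, if any, are run by a fixed fair rule. An implementation then behaves as a randomised state machine. It *uses $S$ bits* if its configuration between operations, including all shared and thread-local memory, takes at most $2^S$ values.

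The coins consist of a seed drawn at the start and fresh coins for each operation. The lower bounds do not charge for the seed, for the index of the current operation, or for computation within an operation. For upper bounds we protect the sketch by a lock and order operations by lock acquisition.

Every scheduler knows the implementation and the streams. We distinguish three kinds:

- An *oblivious* scheduler observes nothing else, so it amounts to a fixed order.
- A *reactive* scheduler also observes the responses to past queries.
- A *strong* scheduler also observes the seed and the current configuration.

All three are weaker than an adversary that knows all the coins in advance. Our concurrent upper bounds tolerate that adversary too.

A scheduler is *$r$-bounded* if there is a fixed order of the operations relative to which, in every execution, each operation overtakes at most $r$ others. Its histories are then $r$-relaxations of one fixed history, in the sense of [13].

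Logarithms are base two. The parameters $n$, $r$ and $s$ are powers of two, and $n$ and $s$ are sufficiently large.

## 3 Two sequential sketches

### 3.1 Finding a path

In the *Path* problem, an update is an edge on $5n$ vertices together with a *version* in $\{0,\dots,n\}$. Edges of version $0$ are permanent, and each positive version supersedes all smaller positive versions. Thus the *current multigraph* $G$ consists of the edges of version $0$ and those of the largest version present.

We call $G$ *rich* if its maximum degree is at most two and at least $n/2$ of its components are four-edge paths. If $G$ is rich, a query must return a three-edge path in $G$. Otherwise, any answer is acceptable.

Algorithm 1 ignores versions. It takes a vertex sample $Q$ and a window size $b$. Windows are needed only in Section 5.3.

**Algorithm 1: Path sketch.**

```
variables
    F[v] for each v in Q, init empty      (capped at four edges)
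    window[i] for each thread i           (its last b edges)

procedure update_i(e)
    for each v in Q
        if e = {v, c} for some c
            add e, and every window edge incident to c, to F[v]
        else if e is incident to some c with {v, c} in F[v]
            add e to F[v]
    push e onto window[i]

procedure query
    return a three-edge path contained in some F[v], if there is one
```

To handle versions, we keep two copies with the same $Q$. The *base* copy receives the permanent edges. The *working* copy receives these and the edges of the largest version so far. When a larger version first appears, we overwrite the working copy with the base copy before processing the edge. The working copy is therefore always the result of running Algorithm 1 on exactly the edges of $G$, in their arrival order.

When $G$ is rich, the cap discards nothing. The following claim is then immediate from the code.

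**Claim 1.** *Let $a,x,c,y,a'$ be a path component of a rich $G$, with $x\in Q$. If $cy$ arrives after $xc$, or is in a window when $xc$ arrives, then the query succeeds.*

**Lemma 1.** *Path has a sketch of $O(\log n\cdot\log(2/\delta))$ bits that, for every fixed order, answers each query correctly with probability at least $1-\delta$.*

*Proof.* Set $b=0$, and let $Q$ consist of $\lceil10\ln(1/\delta)\rceil$ independent uniform vertices. In each four-edge component, one inner edge arrives before the other. Hence Claim 1 applies to at least $n/2$ of the $5n$ vertices, and $Q$ misses them all with probability at most $\delta$. ∎

### 3.2 Estimating a mean

The *Mean* problem has a parameter $s$. Set
$$n=s^{11},\qquad R=s^4,\qquad L=s^{66}.$$
We have not optimised these exponents. Let $X$ and $Y$ be disjoint sets of $n$ *users* each. A *sign* is an element of $\{\pm1\}$.

Updates are either *key records* or *round records*, and a round record belongs to a round in $[R]$. Let $j$ be the largest round among the round records present. A multiset of updates is *complete* if its key records and its records of round $j$ are exactly the following, once each:

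- For every user $w$ and every $j'\in[R]$, a key record $(w,j',k_w,\kappa_{w,j'})$. Here $k_w\in[L]$ is the user's *key*, and the sign $\kappa_{w,j'}$ is its *pad* for round $j'$.
- For every user $w$ and every $i\in[L]$, an *array entry* $(j,w,i,Z_{w,j}[i])$. The entries are signs, and $Z_{w,j}[k_w]=\kappa_{w,j}$.
- For every $t\in[n]$, a *left link* $(j,t,\pi(t),u_t,u'_t)$ and a *right link* $(j,t,\rho(t),v_t,v'_t)$. Here $\pi:[n]\to X$ and $\rho:[n]\to Y$ are bijections, and the four signs satisfy
$$u_tv_t\,\kappa_{\pi(t),j}=u'_tv'_t\,\kappa_{\rho(t),j}=:q_t.\tag{1}$$

On a complete multiset, a query must estimate $\mu=\frac1n\sum_tq_t\in[-1,1]$. Otherwise, any answer is acceptable. Thus $q_t$ can be decoded from its two links and the pad of either of its two users.

**Lemma 2.** *For $0<\varepsilon<1$, Mean has a sketch of $O(\varepsilon^{-2}\log s)$ bits whose root mean square error is at most $\varepsilon$ on every complete multiset, for every fixed order.*

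*Proof.* Sample $\lceil4/\varepsilon^2\rceil$ independent uniform users. Track the largest round $j$ seen in a round record, ignore round records of smaller rounds, and clear all per-round data when $j$ grows.

For a sampled user $w$, store $k_w$ from any of its key records. If its key record for $j$ arrives after round $j$ has begun, read $\kappa_{w,j}$ from it. Otherwise $k_w$ is known before the round begins, and we read $\kappa_{w,j}$ from the array. Also store the link naming $w$, and the opposite link with the same $t$ if it arrives later.

Let $\xi_w=q_t$ if the link naming $w$ is the earlier of the two, and $\xi_w=0$ otherwise. By (1), the sketch can compute $\xi_w$ for each sampled user. Since $\sum_w\xi_w=\sum_tq_t$, twice the sample average is an unbiased estimate of $\mu$, and its variance is at most $\varepsilon^2$. ∎

## 4 Revoking samples by scheduling

Both attacks proceed in rounds, and each round contains a *link phase*. In this phase each thread has $n$ updates. The $t$-th update of thread 1 names $\pi(t)\in X$, and that of thread 2 names $\rho(t)\in Y$. Here $X$ and $Y$ are disjoint sets of size $n$, and $\pi,\rho$ are independent uniform bijections.

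Write $\mathrm{pos}(w)$ for the index $t$ at which $w\in X\cup Y$ is named. An interval of $[n]$ *holds* $w$ if it contains $\mathrm{pos}(w)$. The scheduler maintains a set $W\subseteq X\cup Y$ of *revoked* elements, and orders the phase by Algorithm 2.

**Algorithm 2: Scheduling a link phase, given $W$ and $r\le n$.**

```
partition [n] into consecutive intervals of length r
while some interval of length > 1 holds two or more elements of W
    split it into its two halves
for each resulting interval I, from left to right
    if I holds an element of W that belongs to X
        run thread 2 through I, then thread 1 through I
    else
        run thread 1 through I, then thread 2 through I
```

We call the final intervals *cells*, and write $I(w)$ for the cell holding $w$. If $w$ is the only revoked element in its cell, then the thread that names $w$ goes second. The rule is $r$-bounded relative to the order in which the threads alternate.

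**Lemma 3.** *For every fixed $W$ and every $w\in W$,*
$$\mathbb E\left[\frac1{|I(w)|}\right]\le\frac1r+\frac{2|W|\log n}{n}.$$

*Proof.* If $|I(w)|=2^i<r$, then the dyadic interval of length $2^{i+1}$ that holds $w$ also holds another element of $W$. This has probability at most $|W|2^{i+1}/n$. Each such $i$ contributes at most $2|W|/n$ to the expectation, and the case $|I(w)|=r$ contributes at most $1/r$. ∎

## 5 Space bounds for finding a path

### 5.1 Lower bound

**Theorem 1.** *Let $\log^2n\le r\le n$, and consider a two-thread implementation of Path that uses at most*
$$S=\left\lfloor\tfrac1{50}\min\left\{\sqrt{r\log n},\ (n\log n)^{1/3}\right\}\right\rfloor$$
*bits. There are two streams of total length at most $n^2$ and an $r$-bounded reactive scheduler under which some query is answered correctly with probability at most $1/3$.*

For large $n$ we have $S\ge\log n$. In this section the number of rounds is $R=\lceil24S/\log n\rceil$, so $R\le25S/\log n\le\sqrt n$.

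**The input.** Divide the vertices into $X$, $Y$, *centres* $c_1,\dots,c_n$, and $2n$ *leaves*. Let $z$ be a uniform bijection from $X\cup Y$ to the leaves. Thread 1 begins with the permanent edges $\{w,z(w)\}$.

For each round $j=1,\dots,R$, draw fresh bijections $\pi$ and $\rho$. Thread 1 has the edges $\{\pi(t),c_t\}$ and thread 2 has the edges $\{c_t,\rho(t)\}$, in increasing order of $t$ and with version $j$. After each round, $G$ consists of $n$ disjoint four-edge paths.

**The scheduler.** It delivers the permanent edges and sets $W=\emptyset$. It then orders each round by Algorithm 2, and invokes a query at the end of the round.

An answer is *well formed* if, up to reversal, it has the form $(\text{leaf},w,\text{centre},w')$, with one of $w,w'$ in $X$ and the other in $Y$. We call $w$ its *anchor*. Every correct answer is well formed, and its leaf is $z(w)$. The scheduler adds the anchor of each well-formed answer to $W$, whether or not the answer is correct. It never consults $z$.

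We first show that a revoked anchor is of little use, even to an implementation that knows $z$ and $W$.

**Lemma 4.** *Fix the coins, $z$, and all earlier rounds, and let $w\in W$. The probability that the current round's answer is correct and anchored at $w$ is at most $(S+2)\,\mathbb E[1/|I(w)|]$.*

*Proof.* We show that, conditioned on $I(w)=I$, the probability is at most $(S+2)/|I|$. This is trivial for $|I|=1$, so let $|I|\ge2$. Assume $w\in X$; the other case is symmetric.

The event $I(w)=I$ says that $w$ is the only revoked element in $\pi(I)\cup\rho(I)$, and that either $|I|=r$ or the dyadic sibling of $I$ holds a revoked element. It is determined by the restrictions of $\pi$ and $\rho$ to $[n]\setminus I$. Fix restrictions for which it occurs. This fixes the round's schedule, and $\pi|_I$ and $\rho|_I$ remain independent uniform bijections onto fixed sets.

Describe $\pi|_I$ by the position $t^*=\mathrm{pos}(w)$ and the relative order of its other values. Fix that relative order. Then $t^*$ is uniform in $I$ and independent of $\rho|_I$.

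Thread 2 runs through $I$ first, reaching a configuration that depends only on $\rho|_I$. For any configuration $\sigma$ and any $t\in I$, let $g_\sigma(t)$ be the vertex $w'$ in the answer obtained by continuing from $\sigma$ with $t^*=t$. If that answer is not well formed, choose $g_\sigma(t)$ arbitrarily. The function $g_\sigma$ does not depend on $\rho|_I$. A correct answer anchored at $w$ requires $g_\sigma(t^*)=\rho(t^*)$ for the configuration $\sigma$ actually reached.

Let $M$ be the maximum, over all $\sigma$, of the number of $t\in I$ with $g_\sigma(t)=\rho(t)$. A fixed function agrees with $\rho|_I$ in at least $h$ places with probability at most
$$\binom{|I|}{h}\frac{(|I|-h)!}{|I|!}=\frac1{h!}.$$
Hence $\Pr[M\ge h]\le2^S/h!\le2^{S+1-h}$, and so $\mathbb E M\le S+2$. Since $t^*$ is uniform and independent of $\rho|_I$, the success probability is at most $\mathbb E M/|I|$. ∎

Next we show that the supply of other anchors is limited.

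**Lemma 5.** *The expected number of rounds whose answer is correct and has a not yet revoked anchor is at most $4S/\log n$.*

*Proof.* Fix the coins and the bijections of all rounds. The execution following the permanent edges then depends on $z$ only through the configuration $\sigma$ reached after them.

Each $\sigma$ therefore determines a list of at most $R$ claims of the form "$z(w)$ is this leaf", one for each well-formed answer with a new anchor. The anchors in a list are distinct. Any $h$ specified claims all hold with probability at most $(2n-h)^{-h}\le n^{-h}$. Thus some list contains $h$ true claims with probability at most
$$2^S(R/n)^h\le2^Sn^{-h/2}.$$
Summing $\min\{1,2^Sn^{-h/2}\}$ over $h\ge1$ gives at most $2S/\log n+2\le4S/\log n$. ∎

*Proof of Theorem 1.* We always have $|W|\le R$. By Lemmas 3 and 4, a given round has a correct answer with a revoked anchor with probability at most
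$$R(S+2)\left(\frac1r+\frac{2R\log n}n\right)\le\frac{75S^2}{r\log n}+\frac{3750S^3}{n\log n}<\frac16.$$
By Lemma 5, the expected number of other correct answers is at most $R/6$. The expected number of correct answers is thus at most $R/3$. By averaging, for some fixed input and some round, the success probability over the coins is at most $1/3$. ∎

Allowing stale queries does not help. Omitting up to $n/2$ of the updates preceding one of these queries leaves a rich subgraph of $G$ with the same largest version. Theorem 1 therefore also applies when each query may miss $n/2$ updates.

### 5.2 A single query under a strong scheduler

A strong scheduler can play the earlier rounds privately, so it needs neither versions nor repeated queries.

**Corollary 1.** *Let $r$ and $S$ be as in Theorem 1. Restrict Path to inputs consisting of $4n$ permanent edges, followed by one query. Every two-thread implementation using at most $S/2$ bits fails with probability at least $2/3$ on some input, under some $r$-bounded strong scheduler.*

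*Proof.* Given such an implementation $P$, define an $S$-bit implementation $P'$ for the inputs of Section 5.1. It runs $P$ on the permanent edges and saves the resulting configuration $\sigma$. In every round it restarts $P$ from $\sigma$, with the same seed and new fresh coins, and presents that round's edges as permanent. The proof of Theorem 1 gives an input and a round $j$ in which $P'$ succeeds with probability at most $1/3$.

Give $P$ the permanent edges and the edges of round $j$ of this input. The strong scheduler reads $\sigma$ and the seed, and simulates rounds $1,\dots,j-1$ with its own fresh coins. It uses the resulting set $W$ to schedule the real round. The answer is distributed as the $j$-th answer of $P'$. ∎

### 5.3 A nearly matching concurrent sketch

Theorem 1 with $r=n$ is tight up to one logarithmic factor.

**Theorem 2.** *For streams of total length $m\le n^{O(1)}$, Path has a two-thread implementation using $O(n^{1/3}\log^{4/3}n)$ bits with the following guarantee. For every pair of streams, with probability at least $1-1/n$, all queries are answered correctly under all schedules.*

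*Proof.* Use Algorithm 1 with $b=\lceil C(n\log n)^{1/3}\rceil$ for a large constant $C$. Put each vertex in $Q$ independently with probability $\lambda=b/n$. Give up if $|Q|>10b$, which has probability $e^{-\Omega(b)}$. The space, including $Q$, is $O(b\log n)$ bits.

Fix a prefix of each stream such that $G$ is rich. We bound the probability that *some* interleaving of these prefixes makes the query fail.

Suppose first that at least $n/4$ four-edge components have both inner edges in the same thread. In each of them, one particular vertex satisfies the order condition of Claim 1 under all interleavings. The sample misses all these vertices with probability at most $e^{-b/4}$.

Otherwise, at least $n/4$ components $P$ have one inner edge $f_P$ in thread 1 and the other, $g_P$, in thread 2. Let $x_P$ and $y_P$ be the respective endpoints of $f_P$ and $g_P$ other than the centre of $P$.

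The graph has at most $5n$ edges. Cut thread 1's sequence of edges of $G$ into at most $6n/b$ segments of length at most $b$. Call a segment *heavy* if it contains at least $b/48$ edges $f_P$. The other segments contain at most $n/8$ such edges in total, so at least $n/(8b)$ segments are heavy.

Sort the components of a heavy segment by the position of $g_P$ in thread 2. Divide them into an early half and a late half, each of size at least $b/100$. Call the segment *lucky* if $x_P\in Q$ for some late $P$ and $y_{P'}\in Q$ for some early $P'$.

A lucky segment guarantees success under every interleaving. If $g_P$ arrives after $f_P$, Claim 1 applies to $x_P$. Otherwise $g_{P'}$, which precedes $g_P$, also arrives before $f_P$. At that moment thread 1 has not finished the segment. Hence $f_{P'}$ either has not arrived or is still in the window, and Claim 1 applies to $y_{P'}$.

Since $\lambda b\le1$, each heavy segment is lucky with probability at least $(\lambda b/200)^2$. These events involve disjoint sets of vertices and are independent. The probability that none occurs is at most
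$$\exp\left(-\frac n{8b}\cdot\frac{b^4}{200^2n^2}\right)=\exp\left(-\Omega(C^3\log n)\right).$$
For large enough $C$, a union bound over the at most $(m+1)^2$ pairs of prefixes completes the proof. ∎

## 6 A space bound for estimation

An average does not name the samples that produced it. The scheduler must now identify them statistically, and we must show that the sketch cannot acquire many replacements.

**Theorem 3.** *Consider a two-thread implementation of Mean that uses at most $s$ bits. There are two streams of total length $O(s^{81})$ and a reactive scheduler under which some query, invoked on a complete multiset, has expected absolute error at least $1/4$.*

We use two standard facts, and include their short proofs.

**Lemma 6.** *Let $Z$ be a uniform vector of signs, let $\sigma$ be a function of $Z$ taking at most $2^s$ values, and let $\beta_i=\mathbb E[Z_i\mid\sigma]$. Then $\mathbb E\sum_i\beta_i^2\le2s$.*

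*Proof.* Pinsker's inequality gives $\mathbb E\beta_i^2\le2I(Z_i;\sigma)$. By independence of the coordinates, $\sum_iI(Z_i;\sigma)\le I(Z;\sigma)\le s$. ∎

**Lemma 7** (fingerprinting lemma, cf. [5]). *Let $p$ be uniform in $[-1,1]$. Given $p$, let $q_1,\dots,q_d$ be independent signs of mean $p$. If $a\in[-1,1]$ is a possibly randomised function of these signs, then*
$$\mathbb E\Big[a\sum_i(q_i-p)+2|a-p|\Big]\ge\frac23.$$

*Proof.* Let $g(p)=\mathbb E[a\mid p]$. Differentiation gives $\mathbb E[a\sum_i(q_i-p)\mid p]=(1-p^2)g'(p)$. Integrating by parts, the expectation of this quantity is
$$2\,\mathbb E[pa]\ge2\,\mathbb E[p^2]-2\,\mathbb E|a-p|=\tfrac23-2\,\mathbb E|a-p|.\qquad∎$$

### 6.1 The attack

Recall that $n=s^{11}$, $R=s^4$ and $L=s^{66}$. Set $r=s^7$ and $\tau=s^3/100$.

**The input.** Draw all keys and arrays independently and uniformly, and let $\kappa_{w,j}=Z_{w,j}[k_w]$. In each round $j$, draw $p_j$ uniformly from $[-1,1]$, independent signs $q_t$ of mean $p_j$, and uniform bijections $\pi,\rho$. Draw the signs in the links uniformly subject to (1).

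Thread 1 begins with all key records. In each round it has the arrays, one after another, followed by the left links in order of $t$. Thread 2 has the right links in order of $t$. The total length is $O(nRL)=O(s^{81})$.

**The scheduler.** It first delivers the key records. In each round it delivers the arrays, orders the links by Algorithm 2, and invokes a query. Let $a_j$ be the answer truncated to $[-1,1]$; truncation cannot increase the error.

Initially $W$ is empty and every user has score $0$. After round $j$, the scheduler adds
$$a_j\,(q_{\mathrm{pos}(w)}-p_j)$$
to the score of each $w\notin W$. It then revokes every user whose score exceeds $\tau$ in absolute value.

**The blind experiment.** Fix the implementation's coins. For a configuration $\sigma_0$, the *blind experiment* runs the same attack, but overwrites the configuration with $\sigma_0$ just after the key records. It agrees with the real execution whenever the latter reaches $\sigma_0$ at that point. Hence every event $F$ concerning the input and the answers satisfies
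$$\Pr_{\mathrm{real}}[F]\le\sum_{\sigma_0}\Pr_{\mathrm{blind}(\sigma_0)}[F].\tag{2}$$
Sections 6.2 and 6.3 analyse one fixed blind experiment.

### 6.2 Few users are exposed

**Lemma 8.** *On an extension of the probability space, one can define an increasing history and a growing set $T$ of* exposed *users with the following properties. Write $\mathcal H_j$ and $T_j$ for their values just before the link phase of round $j$.*

1. *$\mathcal H_j$ determines the configuration, $T_j$, the round-$j$ pads of users in $T_j$, and all data and answers of earlier link phases.*
2. *Given $\mathcal H_j$, the round-$j$ pads of the other users are independent uniform signs. The round's $(p_j,q,\pi,\rho)$ is independent of $\mathcal H_j$ and these pads.*
3. *With probability at least $1-(6/s)^s$, we have $|T|\le s$ throughout.*

*Proof.* We maintain the following invariant. The history contains the keys of exposed users, and determines a set $U_w\subseteq[L]$ of size at least $L/2$ for each unexposed user $w$. Given the history, each unexposed key $k_w$ is uniform on $U_w$. The current-round pads of unexposed users whose arrays have been processed are uniform signs. All these keys and pads are mutually independent. Initially $T=\emptyset$ and $U_w=[L]$, and the invariant holds because $\sigma_0$ is a constant.

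When the array $Z$ of an exposed user is processed, add $Z$ to the history. When it belongs to an unexposed user $w$, add only the resulting configuration. This is a function of the previous configuration and $Z$. Thus $Z$ remains conditionally independent of the keys and earlier pads, whose distribution is unchanged.

Let $\beta_i$ be the mean of $Z[i]$ given the new history. Put $\eta=s^{-16}$ and $\Lambda=\{i:|\beta_i|>\eta\}$. Apply the following tests in order, stopping if one of them exposes $w$.

(a) Expose $w$ if $|\Lambda|>2s^{49}$. Lemma 6 gives $\mathbb E|\Lambda|\le2s/\eta^2=2s^{33}$, so this has probability at most $\eta$.

(b) Expose $w$ if $k_w\in\Lambda$. This has probability at most $2s^{49}/(L/2)\le\eta$. Otherwise remove $\Lambda$ from $U_w$. Over all rounds, we remove at most $2s^{53}\le L/2$ indices.

(c) Given the history, the keys and the earlier pads, the pad $Z[k_w]$ now has mean $\beta_{k_w}\in[-\eta,\eta]$. Its law is a mixture of a uniform sign, with weight $1-\eta$, and a sign of mean $\beta_{k_w}/\eta$, with weight $\eta$. Introduce an auxiliary variable indicating the component, and expose $w$ if it is the second.

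Add the test outcomes to the history. If $w$ is exposed, also add its key and pad. None of this affects the conditional distribution of other users' keys and pads. The weights in (c) do not depend on the keys. Consequently, if $w$ remains unexposed, its key is uniform on the new $U_w$ and its pad is an independent uniform sign. The invariant is preserved.

After a link phase, add all of that round's pads and link data, including $p_j$, to the history. They are conditionally independent of the unexposed keys, so the invariant again survives. This proves properties 1 and 2.

Each of the $2nR=2s^{15}$ arrays causes an exposure with conditional probability at most $3\eta$. The probability of $s$ or more exposures is therefore at most $\binom{2s^{15}}s(3\eta)^s\le(6/s)^s$. ∎

### 6.3 Analysing one round

Call round $j$ *regular* if $|T_j|\le s$ and $W\subseteq T_j$ at the start of its link phase. This is determined by $\mathcal H_j$. The *active* users of the round are $A_j=T_j\setminus W$. We show that the answer essentially depends on $q$ only at their positions.

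**Lemma 9.** *Conditioned on any $\mathcal H_j$ for which round $j$ is regular,*
$$\mathbb E\Big[a_j\sum_{w\in A_j}(q_{\mathrm{pos}(w)}-p_j)+2|a_j-p_j|\Big]\ge\frac23-O(1/s),\tag{3}$$
*and for every $w\notin T_j$,*
$$\Big|\mathbb E\big[a_j(q_{\mathrm{pos}(w)}-p_j)\big]\Big|=O(1/s^2).\tag{4}$$

*Proof.* Each user $w$ owns one *pair* of signs: $(u_t,v_t)$ if $w=\pi(t)$, and $(u'_t,v'_t)$ if $w=\rho(t)$. The pair is uniform subject to having product $\kappa_{w,j}q_{\mathrm{pos}(w)}$. By Lemma 8, the pairs of unexposed users are uniform and independent of one another, of the remaining pairs, and of $(p_j,q,\pi,\rho)$.

In the *ideal round*, we also replace the pairs of revoked users by independent uniform pairs. We claim that this changes the law of $(p_j,q,\pi,\rho,a_j)$ by at most $2/s^2$ in total variation.

Call the round *spread* if each initial interval of Algorithm 2 holds at most one user of $T_j$. This fails with probability at most $s^2r/n=1/s^2$. Condition on $p_j$, on $q$, and on the sets $\pi(I)$ and $\rho(I)$ for all initial intervals $I$, and assume that the round is spread. The cells are then exactly these intervals, and the schedule is fixed.

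Replace the revoked pairs one at a time. Consider $w\in W\cap X$ with cell $I$; the case $w\in Y$ is symmetric. Condition further on $\rho$, on $\pi$ outside $I$, on all link signs outside $I$, and on $(v'_t)_{t\in I}$.

Thread 2 runs through $I$ first. The configuration $\sigma$ it reaches is a function of the uniform vector $(v_t)_{t\in I}$. Let $\beta_t=\mathbb E[v_t\mid\sigma]$. The bijection $\pi|_I$ is independent of this vector, and $t^*=\mathrm{pos}(w)$ is uniform in $I$. Since $I$ holds no other exposed user, all signs in its left links are independent and uniform, except for
$$u_{t^*}=v_{t^*}\,\kappa_{w,j}\,q_{t^*}.$$
Replacing this sign by a uniform one changes the joint law of $\sigma$ and the left links of $I$ by
$$\tfrac12\,\mathbb E|\beta_{t^*}|\le\tfrac12\sqrt{2s/r}\le s^{-3},$$
by Lemma 6 and the Cauchy–Schwarz inequality. Together with the conditioning, $\sigma$ and these links determine $\pi$ and $a_j$. There are at most $s$ replacements, which proves the claim.

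In the ideal round, for fixed $\pi$ and $\rho$, the answer is a randomised function of $(q_{\mathrm{pos}(w)})_{w\in A_j}$. When the round is spread, these positions are distinct and Lemma 7 applies. The random variable in (3) has absolute value at most $2s+4$. Accounting for rounds that are not spread, and returning to the real round, therefore costs $O(1/s)$.

Now let $w\notin T_j$. It shares its position with an active user with probability at most $s/n$. Otherwise, in the ideal round, $q_{\mathrm{pos}(w)}$ is independent of $a_j$ given $(p_j,\pi,\rho)$, and has mean $p_j$. The random variable in (4) has absolute value at most $2$, so (4) follows. ∎

### 6.4 Deriving the error bound

*Proof of Theorem 3.* Let $F$ be the event $\sum_j|a_j-p_j|\le0.3R$. We show that it has probability at most $4^{-s}$ in every blind experiment.

Let $\Delta_j$ be the random variable in (3) if round $j$ is regular, and $2/3$ otherwise. By (3) and Azuma's inequality,
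$$\sum_{j=1}^R\Delta_j\ge0.65R,\tag{5}$$
except with probability $e^{-\Omega(R/s^2)}=e^{-\Omega(s^2)}$.

For each user $w$, let $\delta_j(w)=a_j(q_{\mathrm{pos}(w)}-p_j)$ if round $j$ is regular and $w\notin T_j$, and let $\delta_j(w)=0$ otherwise. By (4), the absolute values of its conditional means sum to $O(R/s^2)\le\tau/2$. Azuma's inequality and a union bound give
$$\Big|\sum_{i\le j}\delta_i(w)\Big|\le\tau\quad\text{for all }w\text{ and }j,\tag{6}$$
except with probability $4nR\,e^{-\Omega(\tau^2/R)}=e^{-\Omega(s^2)}$.

Thus, for large $s$, inequalities (5), (6) and $|T|\le s$ all hold with probability at least $1-4^{-s}$. Assume that they do.

Every round is then regular, by induction. The first round has $W=\emptyset$. If rounds $1,\dots,j$ are regular and $w\notin T_j$, then the score of $w$ after round $j$ is the sum in (6), so $w$ is not revoked. Hence $W\subseteq T_j\subseteq T_{j+1}$ in the next round.

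The rounds in which a given user is active are consecutive. Its score is at least $-\tau$ before the first of them, and at most $\tau+2$ after the last. At most $s$ users are ever active, so
$$\sum_ja_j\sum_{w\in A_j}(q_{\mathrm{pos}(w)}-p_j)\le s(2\tau+2)\le0.03R.$$
With (5), this gives $2\sum_j|a_j-p_j|\ge0.62R$, so $F$ does not occur.

By (2), $F$ has probability at most $2^s\cdot4^{-s}=2^{-s}$ in the real execution, for every fixing of the coins. The true mean $\mu_j$ of round $j$ satisfies $\mathbb E|\mu_j-p_j|\le n^{-1/2}$. Therefore
$$\frac1R\sum_j\mathbb E|a_j-\mu_j|\ge0.3\,(1-2^{-s})-n^{-1/2}\ge\frac14.$$
By averaging, we can fix the streams, the numbers $p_j$ used by the scheduler, and a round, so that the expected error over the coins is at least $1/4$. ∎

## 7 Mergeable sketches

For comparison, we record why mergeable sketches escape these lower bounds. The argument adapts the union bound of [4] to sketches whose state may depend on the order.

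**Lemma 10.** *Suppose that, for each $\delta$, a problem has a mergeable sketch of $S(\delta)$ bits with the following property: sketching $N$ fixed streams separately and merging the results in a fixed order gives a correct answer with probability at least $1-\delta$. Then, for executions of at most $m$ operations, there is an $N$-thread implementation using*
$$O\big(N\cdot S(\delta/(m+1)^{N+1})\big)$$
*bits that, with probability at least $1-\delta$, answers all queries correctly under all schedules.*

*Proof.* Each thread keeps its own sketch and uses its own sequence of fresh coins. A query merges copies of the $N$ sketches in a fixed order, using coins reserved for that query. Its answer is determined by the coins, the query's index, and the $N$ prefix lengths. Take a union bound over the at most $(m+1)^{N+1}$ choices of the index and the lengths. ∎

If $S(\delta)=O(S_0\log(1/\delta))$, the space is $O(N^2S_0\log(m/\delta))$. For two threads, the overhead is logarithmic.

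## 8 Conclusions

A sketch that is accurate for every fixed order need not have any concurrent counterpart of comparable size. Two threads and a scheduler that reacts to query responses can raise the space from logarithmic to polynomial, for both search and estimation. A generic framework for concurrent sketches must therefore restrict the scheduler, or rely on additional structure such as mergeability.

Both of our problems involve a promise on the input, and Mean was designed for the separation. It would be interesting to know whether a similar gap arises in approximating a function defined on all inputs. We also leave open how the space complexity of Path grows with the number of threads.
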